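# HÖLDER MODULUS OF THE OPTIMAL SET MAPPING IN CONVEX OPTIMIZATION: THE SHARP SIZE OF SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cánovas, Hantoute, López and Parra proved that, under the extended Nürnberger condition, the Lipschitz modulus of the optimal set mapping of a canonically perturbed convex program in $\mathbb{R}^n$ is attained by a subproblem with $n$ constraints. We determine how far this reduction extends to Hölder moduli of order $0<q<1$. We assume $n\ge2$, finitely many constraints, the Slater condition, and uniqueness of the solution near the nominal parameter. The modulus is then attained by a subproblem with at most $2n-2$ constraints, and this number is optimal. With at most $k$ constraints, where $\lfloor 3n/2\rfloor-1\le k\le 2n-3$, the worst-case loss is exactly the factor $2^{1-q}$. With $n$ constraints it is at least $(n-1)^{1-q}$. For $q=1/2$ the lower bounds hold already for convex quadratic constraints and a strongly convex quadratic objective.

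**Key words:** *Hölder modulus, convex programming, argmin mapping, Helly-type theorem*

**Mathematics Subject Classification:** *49J53, 90C25, 90C31, 52A35*

## 1 Introduction

The aim of this paper is to find how many constraints of a convex program must be kept in order to recover the Hölder modulus of its optimal set mapping. For the Lipschitz modulus, $n$ constraints are enough. This was shown for linear programs in [3], and for convex programs under the *extended Nürnberger condition* (ENC) by Cánovas, Hantoute, López and Parra [4, Thm. 3.6]. More recently, [2] computed the Lipschitz modulus of linearly constrained convex quadratic programs through subproblems, without ENC.

With nonlinear constraints and without ENC, even a strongly convex objective only guarantees Hölder continuity of order $1/2$. Hölder estimates for optimal solutions are classical (see [1, Prop. 4.41] and [6]), and Hölder calmness of the argmin mapping is studied in [9] and [10]. To our knowledge, neither an exact reduction of the two-point Hölder modulus to subproblems nor a lower bound on their size has been published.

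Our model is the parametrized problem in $\mathbb{R}^n$, $n\ge2$,

$$P(c,b):\quad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t. } g_i(x)\le b_i,\quad i\in I:=\{1,\dots,m\}, \tag{1.1}$$

with $f,g_1,\dots,g_m:\mathbb{R}^n\to\mathbb{R}$ convex. We fix an arbitrary norm on $\mathbb{R}^n$, with dual norm $\|\cdot\|_*$, and measure the parameter $\pi=(c,b)$ by $\|\pi\|:=\max\{\|c\|,\|b\|_\infty\}$. For $D\subset I$, the subproblem $P_D$ keeps the constraints indexed by $D$. Its parameter is $\pi_D=(c,b_D)$, its feasible set is $\mathcal F_D(b)$, and its optimal set is $\mathcal F^*_D(\pi_D)$. We omit the subscript when $D=I$. The nominal parameter $\bar\pi=(\bar c,\bar b)$ is subject to the following hypothesis.

**(A)** The Slater constraint qualification (SCQ) holds at $\bar b$, that is, some $x^0$ satisfies $g_i(x^0)<\bar b_i$ for all $i$. Moreover, $\mathcal F^*(\pi)$ is a singleton $\{x(\pi)\}$ for all $\pi$ near $\bar\pi$.

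Put $\bar x:=x(\bar\pi)$. For $0<q\le1$, the *Hölder modulus of order* $q$ is

$$\operatorname{hol}_q\mathcal F^*(\bar\pi):=\limsup_{\pi,\pi'\to\bar\pi,\ \pi\ne\pi'}\frac{\|x(\pi)-x(\pi')\|}{\|\pi-\pi'\|^q}\in[0,+\infty].$$

For $q=1$ it is the Lipschitz modulus. Let $T_b(x):=\{i\in I\mid g_i(x)=b_i\}$ and

$$\mathcal K:=\{D\subset T_{\bar b}(\bar x)\mid \bar x\in\mathcal F_D^*(\bar\pi_D)\},\qquad \mathcal K_k:=\{D\in\mathcal K\mid |D|\le k\}.$$

Every subproblem with $D\in\mathcal K$ inherits (A), as shown in Lemma 2.3. For $k\ge n$, let $\Gamma_q(n,k)$ be the infimum of the constants $\Gamma\ge1$ such that

$$\operatorname{hol}_q\mathcal F^*(\bar\pi)\le\Gamma\max_{D\in\mathcal K_k}\operatorname{hol}_q\mathcal F_D^*(\bar\pi_D) \tag{1.2}$$

for every $m$ and every problem (1.1) satisfying (A). The maximum never exceeds the left-hand side, so $\Gamma_q(n,k)=1$ means that $k$ constraints give an exact formula.

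The argument of [4] yields $\Gamma_1(n,n)=1$ (Remark 2.5). Our main result, Theorem 4.5, states that for every $0<q<1$,

$$\Gamma_q(n,k)\ \begin{cases}=1, & k\ge 2n-2,\\[2pt] =2^{1-q}, & \lfloor 3n/2\rfloor-1\le k\le 2n-3,\\[2pt] \ge\Big(\dfrac{n-1}{k-n+1}\Big)^{1-q}>2^{1-q}, & n\le k\le\lfloor 3n/2\rfloor-2.\end{cases} \tag{1.3}$$

Thus the formula of [4] extends to all orders $0<q<1$ in the plane, and to none of them when $n\ge3$.

The paper is organized as follows. In §2 we collect the stability facts that we need. The upper bounds are proved in §3, and §4 contains the constructions and the main theorem. In §5 we state what remains open.

## 2 Preliminaries

We use the Karush-Kuhn-Tucker (KKT) conditions in the following standard form, which incorporates Carathéodory's theorem.

**Lemma 2.1.** *Let SCQ hold at $b$, and let $x\in\mathcal F_D(b)$. Then $x\in\mathcal F_D^*(c,b_D)$ if and only if there exist $B\subset D\cap T_b(x)$, $v\in\partial f(x)$, and $u_i\in\partial g_i(x)$, $\lambda_i\ge0$ for $i\in B$, such that*

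$$v+c+\sum_{i\in B}\lambda_iu_i=0. \tag{2.1}$$

*The $u_i$ can be chosen linearly independent, so that $|B|\le n$.*

In particular $\mathcal K_n\neq\varnothing$. Any subset of $T_{\bar b}(\bar x)$ containing a member of $\mathcal K$ also belongs to $\mathcal K$.

ENC at an optimal point $\bar x$ means that SCQ holds and that every member of $\mathcal K$ has at least $n$ elements. It implies that $\mathcal F^*$ is single-valued and Lipschitz continuous near $\bar\pi$ [5, Thm. 10]. In that case $\mathcal K_n$ is the family of minimal subproblems used in [4]. Hypothesis (A) is weaker than ENC. For instance, it holds under SCQ whenever $f$ is strongly convex.

The next lemma is well known, and we include its short proof.

**Lemma 2.2.** *Let SCQ hold at $\bar b$, and let $D\subset I$.*

*(i) Let $b^r\to\bar b$ and $x^r\to x$, and let finite convex functions $\varphi_r$ converge to $\varphi$ uniformly on bounded sets. If $x^r$ minimizes $\varphi_r$ on $\mathcal F_D(b^r)$, then $x$ minimizes $\varphi$ on $\mathcal F_D(\bar b)$.*

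*(ii) If $\mathcal F_D^*(\bar\pi_D)=\{\bar x\}$ and $U$ is an open ball centered at $\bar x$, then $\varnothing\ne\mathcal F_D^*(\pi_D)\subset U$ for $\pi$ near $\bar\pi$.*

*Proof.* (i) The point $x$ is feasible. Every strictly feasible point $y$ of $\mathcal F_D(\bar b)$ belongs to $\mathcal F_D(b^r)$ for large $r$, whence $\varphi(x)\le\varphi(y)$. Such points are dense in $\mathcal F_D(\bar b)$.

(ii) Choose a strictly feasible $y\in U$ whose nominal objective value is smaller than that of every feasible point on the boundary of $U$. By compactness, $y$ keeps these properties for $\pi$ near $\bar\pi$. By convexity, it is then better than every feasible point outside $U$. ∎

From now on we abbreviate

$$H(D):=\operatorname{hol}_q\mathcal F_D^*(\bar\pi_D),\qquad H_k:=\max_{D\in\mathcal K_k}H(D).$$

The relaxation (2.2) used in the next proof is taken from [4, (3.11)].

**Lemma 2.3.** *Under* (A) *there is an open convex neighborhood $W$ of $\bar\pi$ with the following properties.*

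*(i) For $D\in\mathcal K\cup\{I\}$ and $\pi\in W$, the set $\mathcal F_D^*(\pi_D)$ is a singleton $\{x_D(\pi)\}$, and $x_D$ is continuous on $W$.*

*(ii) For $E\in\mathcal K\cup\{I\}$ and $\pi\in W$, there is $B\in\mathcal K_n$ with $B\subset E$ such that $x_D(\pi)=x_E(\pi)$ for all $D\in\mathcal K$ with $B\subset D\subset E$.*

*Moreover, $H(D)\le H(I)$ for all $D\in\mathcal K$ and all $0<q\le1$.*

*Proof.* (i) Let $D\in\mathcal K$. Given $\pi$ and two points $y,y'$, replace $b_i$ by

$$\max\{\bar b_i,\ g_i(y),\ g_i(y')\}\qquad\text{for } i\notin D. \tag{2.2}$$

The modified parameter tends to $\bar\pi$ as $\pi\to\bar\pi$ and $y,y'\to\bar x$. If $y,y'\in\mathcal F_D^*(\pi_D)$, then both points solve the whole problem at the modified parameter. By (A), there is therefore an open ball $U$ around $\bar x$ containing at most one point of $\mathcal F^*_D(\pi_D)$, for all $\pi$ near $\bar\pi$.

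Since optimal sets are convex, $\mathcal F_D^*(\bar\pi_D)=\{\bar x\}$. Lemma 2.2(ii) now gives single-valuedness near $\bar\pi$. Applied at each nearby parameter, it also gives continuity, including for $D=I$.

(ii) Lemma 2.1 provides $B\subset E\cap T_b(x_E(\pi))$ with $|B|\le n$ and $x_E(\pi)\in\mathcal F_B^*(\pi_B)$. If the same $B$ occurs along a sequence of parameters tending to $\bar\pi$, then $B\in\mathcal K$ by continuity and Lemma 2.2(i). There are finitely many pairs $(B,E)$, so after shrinking $W$ we always have $B\in\mathcal K_n$. The point $x_E(\pi)$ solves every subproblem between $B$ and $E$.

For the last assertion, take $\pi,\pi'\to\bar\pi$ and apply (2.2) to both parameters, with $y=x_D(\pi)$ and $y'=x_D(\pi')$. The modified parameters are at distance $\|\pi_D-\pi'_D\|$, and the whole problem has the solutions $y$ and $y'$ there. ∎

For $q=1$, the following lemma is the usual way of patching Lipschitz estimates along a segment; compare [7], [11, Thm. 2.1] and [4, Lem. 3.5].

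**Lemma 2.4.** *Let $0<q\le1$, and let $y_1,\dots,y_N:[0,1]\to\mathbb{R}^n$ satisfy $\|y_j(t)-y_j(t')\|\le\kappa|t-t'|^q$. If $y$ is continuous and $y(t)\in\{y_1(t),\dots,y_N(t)\}$ for all $t$, then $\|y(1)-y(0)\|\le N^{1-q}\kappa$.*

*Proof.* The closed sets $C_j:=\{t\mid y(t)=y_j(t)\}$ cover $[0,1]$. Put $t_0:=0$. If $t_i<1$, some $C_j$ contains a sequence decreasing strictly to $t_i$, and hence contains $t_i$. Put $t_{i+1}:=\max C_j>t_i$. No $j$ is used twice, so we reach $1$ in at most $N$ steps. By concavity,

$$\|y(1)-y(0)\|\le\kappa\sum_i(t_{i+1}-t_i)^q\le N^{1-q}\kappa.\qquad ∎$$

**Remark 2.5.** For $q=1$, Lemma 2.4 and Lemma 2.3 with $E=I$ give $H(I)=H_n$ under (A) alone. This is essentially the proof of [4, Thm. 3.6], and we claim no novelty for it. It shows that the losses in (1.3) come from the order $q<1$, and not merely from dropping ENC.

## 3 Hölder Modulus via Subproblems with $2n-2$ Constraints

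Two solutions of (1.1) both solve the subproblem formed by their two KKT index sets, which has at most $2n$ constraints. We show that one constraint can be discarded from each set without bringing the solutions closer, unless they already satisfy a Lipschitz estimate. The constraint is chosen by the ratio test of the simplex method.

**Lemma 3.1.** *Suppose that $g_i(x^0)\le b_i-\eta$ for all $i$, where $\eta>0$. Let $x\in\mathcal F^*(c,b)$, $x'\in\mathcal F(b')$ and $\|\ell\|_*=1$ satisfy*

$$\langle\ell,x'-x\rangle>\eta^{-1}\|x-x^0\|\,\|b-b'\|_\infty. \tag{3.1}$$

*Then there exist $S\subset T_b(x)$ with $|S|\le n-1$ and $\tau\ge0$ such that $x\in\mathcal F_S^*(c-\tau\ell,b_S)$.*

*Proof.* Take (2.1) with linearly independent $u_i$. If $|B|<n$, choose $S=B$ and $\tau=0$. Otherwise, write $\ell=\sum_{i\in B}\mu_iu_i$.

Suppose that all $\mu_i\ge0$. The subgradient inequality gives

$$\langle\ell,y-x\rangle\le\sum_{i\in B}\mu_i\,(g_i(y)-b_i)\qquad\text{for all } y.$$

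Taking $y=x^0$ yields $\sum_i\mu_i\le\eta^{-1}\|x-x^0\|$, and taking $y=x'$ then contradicts (3.1).

Hence some $\mu_i$ is negative. Put $\tau:=\min\{-\lambda_i/\mu_i\mid\mu_i<0\}$. In the identity

$$v+(c-\tau\ell)+\sum_{i\in B}(\lambda_i+\tau\mu_i)u_i=0,$$

all coefficients are nonnegative and at least one vanishes. Apply Lemma 2.1. ∎

**Proposition 3.2.** *Assume* (A), *$0<q<1$ and $H(I)>0$. There exist sets $S,\tilde S$, each with at most $n-1$ elements and with $S\cup\tilde S\in\mathcal K$, sequences $\pi^r,\tilde\pi^r\to\bar\pi$ in $W$ with $\delta_r:=\|\pi^r-\tilde\pi^r\|>0$, and vectors $\ell^r$ with $\|\ell^r\|_*=1$, such that the numbers*

$$a_r:=\langle\ell^r,x(\pi^r)\rangle,\qquad \tilde a_r:=\langle\ell^r,x(\tilde\pi^r)\rangle$$

*satisfy $(\tilde a_r-a_r)/\delta_r^q\to H(I)$ and, for every $D\in\mathcal K$,*

$$S\subset D\ \Rightarrow\ \langle\ell^r,x_D(\pi^r)\rangle\le a_r,\qquad \tilde S\subset D\ \Rightarrow\ \langle\ell^r,x_D(\tilde\pi^r)\rangle\ge\tilde a_r. \tag{3.2}$$

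*Proof.* Choose sequences $\pi^r=(c^r,b^r)$ and $\tilde\pi^r=(\tilde c^r,\tilde b^r)$ realizing $H(I)$, with solutions $x^r$ and $\tilde x^r$. Choose $\ell^r$ of dual norm one with $\tilde a_r-a_r=\|\tilde x^r-x^r\|$. Since $q<1$ and $H(I)>0$, we have $\|\tilde x^r-x^r\|/\delta_r\to\infty$.

By SCQ, for large $r$ Lemma 3.1 applies at $x^r$ with $\ell^r$, and at $\tilde x^r$ with $-\ell^r$. Along a subsequence, the resulting sets $S,\tilde S$ are constant, and

$$x^r\in\mathcal F_S^*(c^r-\tau_r\ell^r,b^r_S),\qquad \tilde x^r\in\mathcal F^*_{\tilde S}(\tilde c^r+\tilde\tau_r\ell^r,\tilde b^r_{\tilde S}). \tag{3.3}$$

Both points are feasible for the whole problem at their parameters, so (3.3) persists when the index sets are enlarged. By continuity, $E:=S\cup\tilde S\subset T_{\bar b}(\bar x)$.

We check that $E\in\mathcal K$. We may assume that

$$\ell^r\to\ell,\qquad \frac{\tau_r}{1+\tau_r}\to\theta,\qquad \frac{\tilde\tau_r}{1+\tilde\tau_r}\to\tilde\theta,$$

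where $\ell\neq0$ and $\theta,\tilde\theta\in[0,1]$. Put $\varphi:=f+\langle\bar c,\cdot\rangle$. By Lemma 2.2(i), $\bar x$ minimizes both

$$(1-\theta)\varphi-\theta\langle\ell,\cdot\rangle\qquad\text{and}\qquad(1-\tilde\theta)\varphi+\tilde\theta\langle\ell,\cdot\rangle$$

on $\mathcal F_E(\bar b)$. This set has nonempty interior, which excludes $\theta=\tilde\theta=1$. If $\theta\tilde\theta=0$, one of the two functions is $\varphi$. Otherwise, $\tilde\theta$ times the first plus $\theta$ times the second is a positive multiple of $\varphi$. In either case $E\in\mathcal K$.

Finally, let $S\subset D\in\mathcal K$ and $y:=x_D(\pi^r)$. If $\tau_r=0$, then $y=x^r$ by uniqueness. If $\tau_r>0$, put $\varphi_r:=f+\langle c^r,\cdot\rangle$. Then (3.3) and the optimality of $y$ give

$$\tau_r\langle\ell^r,y-x^r\rangle\le\varphi_r(y)-\varphi_r(x^r)\le0.$$

This proves the first implication in (3.2). The second is symmetric. ∎

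**Theorem 3.3.** *Assume* (A), *$n\ge2$ and $0<q<1$. Then*

$$\operatorname{hol}_q\mathcal F^*(\bar c,\bar b)=\max_{D\in\mathcal K_{2n-2}}\operatorname{hol}_q\mathcal F_D^*(\bar c,\bar b_D). \tag{3.4}$$

*Furthermore,*

$$H(I)\le2^{1-q}H_k\qquad\text{for } k\ge\lfloor3n/2\rfloor-1, \tag{3.5}$$

*and*

$$H(I)\le\binom{2n-2}{n}^{1-q}H_n. \tag{3.6}$$

*Proof.* By Lemma 2.3, only upper bounds on $H(I)$ are needed. Let $k$ be the number of constraints allowed in the assertion under consideration. We may assume that $H(I)>0$ and $H_k<\infty$.

Fix $\kappa>H_k$, take the objects of Proposition 3.2, and put $E:=S\cup\tilde S$. For a fixed large $r$, write

$$y_D(t):=x_D\big((1-t)\pi^r+t\tilde\pi^r\big),\qquad t\in[0,1].$$

Then

$$\|y_D(t)-y_D(t')\|\le\kappa\,\delta_r^q\,|t-t'|^q\qquad\text{for all } D\in\mathcal K_k. \tag{3.7}$$

Also, (3.2) with $D=E$ gives

$$\tilde a_r-a_r\le\|y_E(1)-y_E(0)\|. \tag{3.8}$$

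In each case we bound $(\tilde a_r-a_r)/\delta_r^q$. The assertion then follows by letting $r\to\infty$ and $\kappa\downarrow H_k$.

For (3.4), we have $E\in\mathcal K_{2n-2}$, so (3.7) and (3.8) give the bound $\kappa$.

For (3.6), the same argument applies if $|E|\le n$. Otherwise, Lemma 2.3(ii) shows that $y_E$ is a continuous selection of the functions $y_D$ with $D\in\mathcal K$, $D\subset E$ and $|D|=n$. There are at most $\binom{2n-2}{n}$ of them, and Lemma 2.4 applies.

For (3.5), consider the closed subsets of $[0,1]$

$$C:=\{t\mid\langle\ell^r,y_E(t)\rangle\le a_r+\kappa\delta_r^qt^q\},$$

$$\tilde C:=\{t\mid\langle\ell^r,y_E(t)\rangle\ge\tilde a_r-\kappa\delta_r^q(1-t)^q\}.$$

By (3.2), $0\in C$ and $1\in\tilde C$. Given $t$, take $B\subset E$ from Lemma 2.3(ii). The sets $B\setminus S$ and $B\setminus\tilde S$ are disjoint, so

$$|S\cup B|+|\tilde S\cup B|\le|S|+|\tilde S|+|B|\le3n-2.$$

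Hence one of $S\cup B$ and $\tilde S\cup B$, call it $D$, belongs to $\mathcal K_k$, and $y_D(t)=y_E(t)$. By (3.2) and (3.7), $t\in C$ in the first case and $t\in\tilde C$ in the second.

Thus $C$ and $\tilde C$ cover $[0,1]$, and by connectedness they have a common point $t$. It follows that

$$\tilde a_r-a_r\le\kappa\delta_r^q\big(t^q+(1-t)^q\big)\le2^{1-q}\kappa\delta_r^q.\qquad ∎$$

## 4 Lower Bounds via Multiplier Polytopes

In this section $0<q<1$, $p:=1/q$ and $d:=n-1$. We write $x=(z,s)$ and $c=(w,\gamma)$ in $\mathbb{R}^d\times\mathbb{R}$. We construct problems whose modulus is governed by the width of the polytope of nominal multipliers, while each subproblem sees only the width of one face.

Let $A$ be an $m\times d$ matrix, let $\bar w\in\mathbb{R}^d$, and let $e\in\mathbb{R}^m$ satisfy $\|e\|_\infty=1$. For $D\subset I$, put

$$\Lambda_D:=\{\lambda\in\mathbb{R}^m_+\mid A^\top\lambda=-\bar w,\ \lambda_i=0\text{ for } i\notin D\}.$$

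A *circuit* is a nonzero vector of $\ker A^\top$ whose support is minimal under inclusion. It has at most $d+1$ nonzero coordinates. We use the conformal decomposition theorem [12]: every nonzero $v\in\ker A^\top$ is a sum of circuits $\mu$ such that $\mu_iv_i>0$ whenever $\mu_i\ne0$.

We impose three conditions, where $L\ge1$ is a constant.

- **(C1)** There is $\xi\in\mathbb{R}^d$ with $(A\xi)_i\le-1$ for all $i$.
- **(C2)** $\Lambda_I\ne\varnothing$, and each of its elements has at least $d$ positive coordinates.
- **(C3)** Every circuit $\mu$ with $\langle e,\mu\rangle\ne0$ satisfies $\|\mu\|_1\le L|\langle e,\mu\rangle|$.

By (C1),

$$\lambda\ge0,\quad A^\top\lambda=-w\quad\Longrightarrow\quad\|\lambda\|_1\le\langle w,\xi\rangle. \tag{4.1}$$

Each nonempty $\Lambda_D$ is therefore a polytope, and we define its width

$$\omega_D:=\max\{\langle e,\lambda-\lambda'\rangle\mid\lambda,\lambda'\in\Lambda_D\}.$$

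Put $h:=e-A\xi$. Then $h\ge0$, and $\langle h,\cdot\rangle=\langle e,\cdot\rangle$ on $\ker A^\top$. For $K>0$, consider (1.1) with the convex, continuously differentiable data

$$f(z,s):=K|s|^p,\qquad g_i(z,s):=(Az)_i+h_i|s|^p,\qquad\bar c:=(\bar w,0),\qquad\bar b:=0. \tag{4.2}$$

Finally, define $\Psi(0):=0$ and

$$\Psi(t):=\frac{R-1}{(R^p-1)^q},\qquad\text{where } R=(1+t)^{1/(p-1)},\quad t>0.$$

The logarithmic derivative of this quotient with respect to $R$ is

$$\frac{R^{p-1}-1}{(R-1)(R^p-1)}>0,$$

and a first-order expansion gives

$$\Psi(t)\sim p^{-q}(p-1)^{q-1}\,t^{1-q}\qquad\text{as } t\downarrow0. \tag{4.3}$$

Thus $\Psi$ is continuous and increasing on $[0,\infty)$.

**Lemma 4.1.** *Under* (C1)–(C3), *problem (4.2) satisfies* (A), *with $\bar x=0$ and $\mathcal K=\{D\mid\Lambda_D\ne\varnothing\}$. Put $\rho:=\|(0_d,1)\|$ and $\alpha:=\min_{\lambda\in\Lambda_I}\langle h,\lambda\rangle\ge0$. Then*

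$$H(D)\le\rho\,L^q\,\Psi\Big(\frac{\omega_D}{K}\Big)\quad\text{for all } D\in\mathcal K,\qquad H(I)\ge\rho\,\Psi\Big(\frac{\omega_I}{K+\alpha}\Big). \tag{4.4}$$

*Proof.* Fix $D$ with $\Lambda_D\neq\varnothing$. All parameters below are close to $\bar\pi$, and $M$ denotes various constants independent of them. Put $\phi(s):=\operatorname{sign}(s)|s|^{p-1}$.

*Step 1: uniqueness.* Consider the linear program in $\mathbb{R}^d$

$$\operatorname{Inf}\ \langle w,z\rangle\quad\text{s.t. }(Az)_i\le\beta_i,\quad i\in D.$$

By (C1) and (C2), it satisfies ENC at the parameter $(\bar w,0)$ and the point $z=0$. Its solution $\zeta(w,\beta)$ is thus unique and Lipschitz continuous near $(\bar w,0)$.

If $(z,s)\in\mathcal F_D(0)$ and $\lambda\in\Lambda_D$, then

$$\langle\bar w,z\rangle=-\langle\lambda,Az\rangle\ge\langle h,\lambda\rangle|s|^p\ge0.$$

Hence any nominal solution of $P_D$ has $s=0$, and then $z=\zeta(\bar w,0)=0$. By Lemma 2.2(ii), solutions for nearby parameters exist and are close to $0$. For a given parameter they share the same $s$, because $|s|^p$ is strictly convex. They also share

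$$z=\zeta\big(w,\ b_D-|s|^ph_D\big). \tag{4.5}$$

Taking $D=I$ proves (A). The description of $\mathcal K$ is Lemma 2.1 at the origin.

*Step 2: changing $c$.* Let $x,x'$ solve $P_D$ for $(c,b_D)$ and $(c',b_D)$, and put $\delta:=\|c-c'\|$. Adding the two variational inequalities and using (4.5), we obtain

$$Kp\,\big(\phi(s)-\phi(s')\big)(s-s')\le\langle c'-c,x-x'\rangle\le M\delta\,(\delta+|s-s'|).$$

So either $|s-s'|\le\delta$ or $|\phi(s)-\phi(s')|\le M\delta$. On bounded sets, $\phi^{-1}$ is Hölder continuous of order $q':=\min\{1,1/(p-1)\}$, and $q'>q$. Together with (4.5), this gives

$$\|x-x'\|\le M\delta^{q'}=o(\delta^q). \tag{4.6}$$

*Step 3: changing $b$.* Let $x,x'$ solve $P_D$ for $(c,b_D)$ and $(c,b'_D)$, and put $\delta:=\|b_D-b_D'\|_\infty$. Let $\lambda,\lambda'$ be corresponding KKT multipliers, extended by zero outside $D$. Then $A^\top\lambda=A^\top\lambda'=-w$ and

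$$p\,(K+\langle h,\lambda\rangle)\,\phi(s)=-\gamma=p\,(K+\langle h,\lambda'\rangle)\,\phi(s'). \tag{4.7}$$

If $s=s'$, then $\|x-x'\|\le M\delta$ by (4.5). Otherwise $s$ and $s'$ are nonzero and have the same sign, say with $|s|<|s'|$. By (4.7),

$$t:=\frac{\langle e,\lambda-\lambda'\rangle}{K+\langle h,\lambda'\rangle}=\Big|\frac{s'}{s}\Big|^{p-1}-1>0,\qquad|s-s'|=\Psi(t)\,\big(|s'|^p-|s|^p\big)^q. \tag{4.8}$$

A conformal decomposition of $\lambda-\lambda'$ contains a circuit $\mu$ with $\langle e,\mu\rangle>0$. If $\mu_i>0$, then $\lambda_i>0$, so constraint $i$ is active at $x$ and $g_i(x')-g_i(x)\le\delta$. If $\mu_i<0$, then $\lambda'_i>0$ and $g_i(x')-g_i(x)\ge-\delta$. Consequently,

$$\langle e,\mu\rangle\big(|s'|^p-|s|^p\big)=\sum_i\mu_i\big(g_i(x')-g_i(x)\big)\le\|\mu\|_1\,\delta.$$

By (C3), $|s'|^p-|s|^p\le L\delta$. In particular, $\|(z-z',0)\|\le M\delta$ by (4.5).

As the parameters tend to $\bar\pi$, the multipliers stay bounded by (4.1), and their cluster points lie in $\Lambda_D$. Hence $\limsup t\le\omega_D/K$, and (4.8) gives

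$$\|x-x'\|\le\big(\rho L^q\,\Psi(\omega_D/K)+o(1)\big)\,\delta^q.$$

Combining this with (4.6) proves the first inequality in (4.4).

*Step 4: the lower bound.* We may assume that $\omega_I>0$. Choose $\lambda,\lambda'\in\Lambda_I$ with $\langle h,\lambda\rangle=\alpha+\omega_I$ and $\langle h,\lambda'\rangle=\alpha$. For $\gamma<0$, define $0<s<s'$ by (4.7), and put

$$c:=(\bar w,\gamma),\qquad x:=(s^p\xi,s),\quad b:=s^pe,\qquad x':=((s')^p\xi,s'),\quad b':=(s')^pe.$$

Since $A\xi+h=e$, all constraints are active at both points. By Lemma 2.1, $x\in\mathcal F^*(c,b)$ and $x'\in\mathcal F^*(c,b')$. The two parameters are at distance $\delta=(s')^p-s^p$, and (4.8) yields

$$\|x-x'\|\ge\rho\,\Psi\Big(\frac{\omega_I}{K+\alpha}\Big)\delta^q-M\delta.$$

Letting $\gamma\uparrow0$ completes the proof. ∎

**Corollary 4.2.** *Assume* (C1)–(C3), *and let $k\ge n$ and $\omega_*>0$. If $\omega_D\le\omega_*$ whenever $|D|\le k$ and $\Lambda_D\ne\varnothing$, then*

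$$\Gamma_q(n,k)\ge L^{-q}\,(\omega_I/\omega_*)^{1-q}.$$

*Proof.* By (4.4), every constant $\Gamma$ admissible in (1.2) satisfies

$$\Psi\big(\omega_I/(K+\alpha)\big)\le\Gamma L^q\,\Psi(\omega_*/K)\qquad\text{for all } K>0.$$

Let $K\to\infty$ and use (4.3). ∎

In the next two examples $m=2d=2n-2$, and the constraints are indexed by the pairs $(j,\pm)$, $j=1,\dots,d$. In both we take $e_j^\pm:=\pm1$.

**Example 4.3.** Let $A^\top\lambda=-\bar w$ be the system

$$-\lambda_j^+-\lambda_j^-=-1,\qquad j=1,\dots,d,$$

so that $\Lambda_I$ is a cube. Condition (C1) holds with $\xi=(1,\dots,1)$, and (C2) is clear. Each circuit is supported on one pair and has $\mu_j^+=-\mu_j^-$, so (C3) holds with $L=1$.

The set $\Lambda_D$ is nonempty exactly when $D$ meets every pair. In that case $D$ contains $|D|-d$ complete pairs, and $\omega_D=2(|D|-d)$. Corollary 4.2 gives

$$\Gamma_q(n,k)\ge\Big(\frac{n-1}{k-n+1}\Big)^{1-q},\qquad n\le k\le2n-2. \tag{4.9}$$

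For a concrete instance, take $n=3$, $q=1/2$, $K=1$ and the Euclidean norm. The nominal problem is

$$\operatorname{Inf}\ z_1+z_2+s^2\quad\text{s.t. } 2s^2-z_j\le0,\quad-z_j\le0,\quad j=1,2.$$

Here $\alpha=0$ and $\Psi(t)=\sqrt{t/(t+2)}$. By (4.4), the modulus of the whole problem is $\sqrt{2/3}$, while every subproblem in $\mathcal K_3$ has modulus at most $\sqrt{1/2}$.

In the cube, deleting one constraint reduces the width by only the fraction $1/d$. In the next example, deleting any single constraint reduces it by almost one half.

**Example 4.4.** Let $d\ge2$ and $0<\varepsilon<1/d$. Put $\varepsilon_1=\varepsilon_2:=1$ and $\varepsilon_j:=\varepsilon$ for $j\ge3$, and choose $0=\nu_1<\nu_2<\dots<\nu_d\le\varepsilon$. With the abbreviation $\nu:=\lambda_1^+-\lambda_1^-$, let $A^\top\lambda=-\bar w$ be the following system of $d$ equations:

$$\sum_{j=1}^d\frac{\lambda_j^++\lambda_j^-}{\varepsilon_j}=2,\qquad\lambda_j^+-\lambda_j^-=\varepsilon_j^2\,(\nu-\nu_j),\quad j=2,\dots,d. \tag{4.10}$$

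The second relation also holds trivially for $j=1$. All coefficients of the first equation are at least $1$, so (C1) holds with $\xi=(-1,0,\dots,0)$.

*Condition* (C2). For $\lambda\ge0$ we have $\lambda_j^++\lambda_j^-\ge|\lambda_j^+-\lambda_j^-|$, with equality exactly when one of the two coordinates vanishes. The sum can be increased freely without changing the difference. Therefore the values of $\nu$ on $\Lambda_I$ are exactly those satisfying

$$G(\nu):=\sum_{j=1}^d\varepsilon_j|\nu-\nu_j|\le2.$$

On $[0,\varepsilon]$ we have $G\le d\varepsilon<2$, so $\Lambda_I\ne\varnothing$.

Suppose that $\lambda\in\Lambda_I$ has fewer than $d$ positive coordinates. Then some pair $j$ vanishes, and $\nu=\nu_j$. The $\nu_i$ are distinct, so every other pair has a positive coordinate, and hence exactly one. The first equation in (4.10) now reads $G(\nu_j)=2$, a contradiction.

*Condition* (C3). Put $Q:=\sum_j\varepsilon_j^2\ge2$. A circuit with $\langle e,\mu\rangle\ne0$ can be scaled so that

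$$\mu_i^+-\mu_i^-=\varepsilon_i^2\ \text{ for all } i,\qquad\sum_i\frac{\mu_i^++\mu_i^-}{\varepsilon_i}=0,\qquad\langle e,\mu\rangle=Q.$$

Its support meets every pair and has at most $d+1$ elements. So there is an index $j$ such that each pair $i\ne j$ has exactly one nonzero coordinate, of absolute value $\varepsilon_i^2$. For pair $j$,

$$|\mu_j^+|+|\mu_j^-|=\max\{|\mu_j^+-\mu_j^-|,\ |\mu_j^++\mu_j^-|\}\le\max\Big\{\varepsilon_j^2,\ \varepsilon_j\sum_{i\ne j}\varepsilon_i\Big\}\le\varepsilon_j^2+d\varepsilon.$$

The last inequality holds because $\varepsilon_j\sum_{i\ne j}\varepsilon_i$ equals $1+(d-2)\varepsilon$ when $j\le2$, and is at most $d\varepsilon$ when $j\ge3$. Thus $\|\mu\|_1\le Q+d\varepsilon$, and (C3) holds with $L=1+d\varepsilon$.

*The widths.* On $\Lambda_I$, the function $\langle e,\lambda\rangle$ equals $Q\nu$ plus a constant. We have

$$|\nu|+|\nu-\nu_2|\le G(\nu)\le(2+d\varepsilon)(|\nu|+\varepsilon).$$

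Hence the range of $\nu$ lies in $[-1,1+\varepsilon]$ and contains $[-r_\varepsilon,r_\varepsilon]$, where $r_\varepsilon:=2/(2+d\varepsilon)-\varepsilon>0$. In particular $\omega_I\ge2Qr_\varepsilon$.

If $D$ omits $(j,+)$, then $\nu\le\nu_j\le\varepsilon$ on $\Lambda_D$. If $D$ omits $(j,-)$, then $\nu\ge\nu_j\ge0$ there. So $\omega_D\le Q(1+\varepsilon)$ for every $D\ne I$ with $\Lambda_D\neq\varnothing$. By Corollary 4.2,

$$\Gamma_q(n,2n-3)\ge(1+d\varepsilon)^{-q}\Big(\frac{2r_\varepsilon}{1+\varepsilon}\Big)^{1-q}.$$

Letting $\varepsilon\downarrow0$, we obtain

$$\Gamma_q(n,2n-3)\ge2^{1-q},\qquad n\ge3. \tag{4.11}$$

We can now state the main result.

**Theorem 4.5.** *Let $n\ge2$, $k\ge n$ and $0<q<1$, and fix any norm on $\mathbb{R}^n$. Over the class of problems (1.1) satisfying* (A), *the following hold.*

*(i) $\Gamma_q(n,k)=1$ if and only if $k\ge2n-2$.*

*(ii) $\Gamma_q(n,k)=2^{1-q}$ if and only if $\lfloor3n/2\rfloor-1\le k\le2n-3$.*

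*(iii) For $n\le k\le2n-2$,*

$$\Big(\frac{n-1}{k-n+1}\Big)^{1-q}\le\Gamma_q(n,k)\le\binom{2n-2}{n}^{1-q}.$$

*The same statements hold over the subclass with continuously differentiable data. For $q=1/2$, they hold over the subclass with convex quadratic constraints and a strongly convex quadratic objective.*

*Proof.* The constant $\Gamma_q(n,k)$ is nonincreasing in $k$. Assertion (iii) follows from (4.9) and (3.6), and assertion (i) follows from (3.4) and (4.9).

For $k$ in the range of (ii), equality follows from (3.5) and (4.11). Larger values of $k$ are covered by (i). For smaller values,

$$k-n+1\le\lfloor n/2\rfloor-1<(n-1)/2,$$

so (4.9) gives $\Gamma_q(n,k)>2^{1-q}$.

All the lower bounds come from problems (4.2), whose data are continuously differentiable, and quadratic when $q=1/2$. It remains to make the objective strongly convex in that case.

For $q=1/2$ we have $q'=1$ in (4.6). Steps 2 and 3 of Lemma 4.1 then show that the $z$-component $z_D$ of $x_D$ is a Lipschitz function of $\pi_D$ near $\bar\pi_D$. Add $\frac\eta2\sum_jz_j^2$ to $f$, with $\eta>0$. The new objective is strongly convex, (A) holds, and $\bar x$ and $\mathcal K$ are unchanged.

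By Lemma 2.1, $x_D(\pi)$ solves the new subproblem at the parameter

$$\big(c-\eta\,(z_D(\pi),0),\ b_D\big).$$

This change of parameters fixes $\bar\pi_D$ and differs from the identity by a map with Lipschitz constant $O(\eta)$. For small $\eta$ it is therefore a local homeomorphism that changes distances by a factor $1+O(\eta)$. Every modulus changes by such a factor as well, and letting $\eta\downarrow0$ recovers the lower bounds. ∎

The construction also applies to arbitrary simple polytopes, and so relates the constant for $n$ constraints to polyhedral geometry.

**Corollary 4.6.** *Let $0<q<1$. Let $P\subset\mathbb{R}^r$ be a simple polytope of dimension $r\ge1$ with $N$ facets, and put $n:=N-r+2$. For every nonzero linear function $\psi$, there is an edge of $P$ along which $\psi$ varies by at least*

$$\Gamma_q(n,n)^{-1/(1-q)}\Big(\max_P\psi-\min_P\psi\Big).$$

*Proof.* Let $\sigma_1,\dots,\sigma_N$ be the affine slack functions of the facets, and choose $M$ with $\psi+M>0$ on $P$. For $\varepsilon>0$, the map

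$$y\mapsto\big(\psi(y)+M,\ \varepsilon\sigma_1(y),\dots,\varepsilon\sigma_N(y)\big)$$

sends $\mathbb{R}^r$ onto an affine subspace of $\mathbb{R}^{N+1}$ of codimension $N+1-r=d$. Write this subspace as $A^\top\lambda=-\bar w$. Then $\Lambda_I$ is the image of $P$.

Boundedness gives (C1), by Gordan's theorem, and simplicity gives (C2). Take $e=(1,0,\dots,0)$. There are finitely many circuits up to scaling, and changing $\varepsilon$ only rescales their last $N$ coordinates. So (C3) holds with $L\to1$ as $\varepsilon\downarrow0$.

If $|D|\le n$ and $\Lambda_D\neq\varnothing$, at least $r-1$ slacks vanish on $\Lambda_D$, which is therefore the image of a vertex or an edge. Apply Corollary 4.2 and let $\varepsilon\downarrow0$. ∎

## 5 Conclusions

Under (A) and for $n\ge2$, the number of constraints needed for an exact formula is $n$ when $q=1$ and $2n-2$ when $0<q<1$. The difference arises because Lipschitz estimates can be patched along a segment at no cost, whereas Hölder estimates cannot. By (3.6), subproblems with at most $n$ constraints still decide whether the Hölder modulus is zero, finite or infinite. By Theorem 4.5, they do not determine its value up to any factor independent of the dimension.

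We have not determined $\Gamma_q(n,k)$ for $k<\lfloor3n/2\rfloor-1$. In particular, for $n\ge4$ we only locate $\Gamma_q(n,n)^{1/(1-q)}$ between $n-1$ and $\binom{2n-2}{n}$. By Corollary 4.6, a polynomial upper bound would imply that every simple polytope has, in each direction, an edge spanning an inverse polynomial fraction of its width. That statement would also follow from the polynomial Hirsch conjecture, and the diameter bound of [8] gives an inverse quasi-polynomial fraction. Whether $\Gamma_q(n,n)$ grows polynomially in $n$ is left open.
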